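# Short Proofs of Min-max Optimality for Causally-Invariant Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the two main theorems of Zheng, Liu, Sun, Fang and Wang on regression when some causal mechanisms may change arbitrarily. Their necessary and sufficient condition for min-max optimality follows from one application of Tonelli's theorem, after the noise of the changing mechanisms is held fixed. Their graphical criterion for the whole stable set follows from Bayes' rule in one direction and from a three-valued example in the other. The proofs use no do-calculus, d-separation or selection of maximizers. The example also shows that, on every graph violating the criterion, the whole stable set is suboptimal in some model.

## 1 Introduction

A predictor fitted in one population is often used in another. If some of the mechanisms generating the covariates can differ between populations, it is natural to judge a predictor by its largest risk over all such changes, and to seek the predictor for which this risk is smallest.

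Causal invariance supplies the candidates. Peters et al. [3] and Rojas-Carulla et al. [4] considered sets of covariates given which the law of the response does not change. Subbaswamy et al. [5] enlarged this class by intervening on the mutable variables and conditioning on stable ones. Zheng et al. [1] determined which stable variables should be kept. Their Thm. 3.5 characterizes the optimal subset by reducing the worst case to deterministic mechanisms. Their Thm. 3.3 gives a graphical criterion under which all stable variables can be kept.

In [1], the first result is proved by maximizing pointwise over one mutable variable at a time, which requires maximizers that exist and are measurable. The second is proved through d-separation, the completeness of do-calculus, a variance decomposition and a least favorable distribution. The revised version [2] keeps both results and assumes bounded continuous structural equations. More recently, Kühne et al. [6] proved worst-case optimality of the predictor based on the stable blanket [7]. They use invariance obtained by d-separation, an optimality lemma within each domain, and a conditional independence assumption on a companion domain.

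We prove both theorems directly from the structural equations. Holding the *noise* of the mutable variables constant gives the characterization. Holding the *mutable children of the response* constant gives the positive half of the graphical criterion. The other half comes from the following example.

**Example 1** (Three doors). A prize is behind a door $Y$, uniform on $\{-1,0,1\}$. A host opens a door $Z$ by a mutable rule, and a stable sensor reports $\mathbf 1\{Y=Z\}$. On seeing an empty door, the predictor that treats $Z$ as an intervention averages the other two doors and returns $-Z/2$. If the host uses $Z=\mathbf 1\{Y=0\}$, the opened door is always empty, and this predictor has risk $3/4$. The constant $0$ has risk $2/3$ against every host.

Each of these devices has a history.

- Writing a randomized strategy as a mixture of deterministic ones is classical in games and stochastic control [9, 10, 11].
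- Passing to a domain in which the invariant predictor is the best predictor is the strategy of [1, 4, 6, 8].
- Example 1 is a form of the Monty Hall puzzle. Grünwald and Halpern analyzed the failure of naive conditioning there [12], and showed that ignoring information can be min-max optimal [13].
- An example with the same two risks, $3/4$ and $2/3$, appears in [6], so no priority is claimed for Example 1.

Our contribution is to show that these devices prove both theorems of [1] in full, without the machinery listed above.

## 2 Problem Setup & Basic Assumptions

Let $Y$ be a real response and $X=(X_1,\dots,X_d)$ covariates with values in standard Borel spaces. For a measurable predictor $f$ and a family $\mathcal P$ of laws of $(X,Y)$, write
$$
R_P(f):=\mathbb E_P[(Y-f(X))^2],\qquad R(f):=\sup_{P\in\mathcal P}R_P(f).
$$
Both may be infinite. A predictor is *min-max optimal* in a class if it minimizes $R$ over that class.

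**Notations.** $G$ is a directed acyclic graph on $\{Y,X_1,\dots,X_d\}$. We write $\mathrm{PA}$, $\mathrm{Ch}$ and $\mathrm{De}$ for parents, children and descendants, and $pa_i$ for a value of $\mathrm{PA}(V_i)$.

**Assumption 2.1** (Markovian Causal Model). Every vertex satisfies $V_i=g_i(\mathrm{PA}(V_i),U_i)$, where the $g_i$ are measurable and the noises $U_i$ are mutually independent.

The *mechanism* of $V_i$ consists of $g_i$ and the law of $U_i$. Faithfulness, which is also assumed in [1], will not be needed.

## 3 Methodology

Sec. 3.1 recalls the framework of [1], and Sec. 3.2 states the two theorems. Complete proofs are in Appendix A.

### 3.1 Causal Framework and Invariant Predictors

Split $\{1,\dots,d\}$ into a stable set $S$ and a mutable set $M$. A *model* on $(G,M)$ fixes the state spaces and the mechanisms of $Y$ and $X_S$. A *domain* is an arbitrary choice of mechanisms for $X_M$, and $\mathcal P$ is the set of resulting laws.

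Every probability kernel into a standard Borel space is the law of $g(\cdot,U)$ for some measurable $g$ and uniform $U$ [14, Lemma 3.22]. So $\mathcal P$ is the family of [1], in which the mutable conditional distributions are arbitrary.

As in [1], the mechanisms of $Y$ and $X_S$ have conditional densities $p(v_i\mid pa_i)$ with respect to $\sigma$-finite measures $\nu_i$. Passing to equivalent measures, we take the $\nu_i$ to be probability measures. The interventional density
$$
p(y,x_S\mid do(x_M))=p(y\mid pa_Y)\prod_{i\in S}p(x_i\mid pa_i)
$$
contains no mutable mechanism. It therefore defines predictors that are the same in every domain:
$$
f_{S_-}(x):=\mathbb E[Y\mid x_{S_-},do(x_M)],\qquad \mathcal F^I:=\{f_{S_-}:S_-\subseteq S\}.
$$
We fix a measurable version of each.

For $f_S$ we use the version given by Bayes' rule. Let $X_C$ be the stable children of $Y$. The factors free of $y$ cancel, so $f_S(x)$ is the mean of
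$$
q(y\mid x):=p(y\mid x_S,do(x_M))=\frac{w(y,x)}{\int w(y',x)\,\nu_Y(dy')},\qquad
w(y,x):=p(y\mid pa_Y)\prod_{i\in C}p(x_i\mid pa_i). \tag{1}
$$
Set $q:=1$ where the denominator is $0$ or $\infty$, and $f_S:=0$ where $q$ has no finite mean.

### 3.2 Identification with Min-max Property

We say that $q$ *degenerates to a conditional distribution* if there is a set $A$ such that $q(\cdot\mid X)$ is a conditional density of $Y$ given $X_A$, in every model on $(G,M)$ and every domain. As in the proof in [1], this is a property of the graph; see Appendix A.3.

**Theorem 3.1** (Graphical Criterion). *Let $X_M^0:=X_M\cap\mathrm{Ch}(Y)$ and $K:=\mathrm{De}(X_M^0)\setminus X_M^0$. The following are equivalent.*

1. *$Y$ has no child in $K$.*
2. *$p(y\mid x_S,do(x_M))$ degenerates to a conditional distribution.*
3. *In every model on $(G,M)$, the predictor $f_S$ is min-max optimal in $\mathcal F^I$.*

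*When they hold, $f_S$ is min-max optimal among all measurable predictors.*

Thm. 3.3 of [1] is the assertion $1\Leftrightarrow2\Rightarrow3$.

**Proof Sketch:** Setting $X_M^0$ to constants makes $f_S$ the regression function of $Y$ on $X$. Under condition 1, this does not change the risk of $f_S$. If condition 1 fails, Example 1 can be placed inside $G$.

For the general case, let $J=(J_i)_{i\in M}$ range over tuples of measurable functions. Let $P_J\in\mathcal P$ be the law obtained from the mechanisms $X_i=J_i(\mathrm{PA}(X_i))$, $i\in M$. Put
$$
h^*(S_-):=\sup_J R_{P_J}(f_{S_-}).
$$

**Theorem 3.2** (Min-max Property). *Every measurable $f$ satisfies*
$$
R(f)=\sup_J R_{P_J}(f).
$$
*If this value is finite and attained in $\mathcal P$, it is attained at some $P_J$. In particular, $h^*(S_-)=R(f_{S_-})$ for all $S_-\subseteq S$, and $f_{S^*}$ is min-max optimal in $\mathcal F^I$ if and only if $S^*$ minimizes $h^*$.*

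**Proof Sketch:** The risk in any domain is an average of the risks obtained by fixing the mutable noise.

This is Thm. 3.5 of [1], which is written there with maxima. The attainment clause recovers that form whenever the maximal risk exists. It need not exist: if $X_1\in(0,1)$ is mutable and $Y=X_1U$ with $U$ standard normal, then $f_\emptyset=0$, and its risks fill the interval $(0,1)$.

## 4 Conclusion and Discussion

Both theorems follow from replacing suitable variables in the structural equations by constants. The table shows what this removes from the original proofs.

| Claim | Argument in [1] | Argument here |
|---|---|---|
| Deterministic mechanisms give the worst case | Pointwise maximizers, one vertex at a time | Eq. (4) |
| The criterion gives degeneration and optimality | Separate density computations, total variance, a least favorable law | Eqs. (2) and (3) |
| Degeneration gives the criterion | d-separation, rule-by-rule analysis and completeness of do-calculus | Example 1 |
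| $f_S$ can be suboptimal | A separate limit computation on one graph | The same example, on every graph violating the criterion |

Compared with the route through [6], the optimality proof needs no stable blanket, no global Markov property and no preliminary optimality lemma. Invariance and optimality are both read from Eq. (2).

**Limitations and Future Directions.** Our comparison with [2] and [6] rests on their statements and outlines, and does not cover their appendices. We do not revisit the results of [1] on recovering the graph and estimating $h^*$ from data. The proofs also use that the mutable mechanisms are unrestricted. For shifts of bounded size, fixing a noise or a variable may leave the allowed family, and a different argument would be needed.

## A Appendix for Sec. 3.2: Identification with Min-max Property

### A.1 Proof for Thm. 3.1: Graphical Criterion

**Condition 1 implies 2, 3 and the final assertion.** Let $X_N$ be the covariates outside $D:=X_M^0\cup K$. By acyclicity, $Y\notin D$. Since $D$ contains all its descendants, every parent of a vertex outside $D$ is outside $D$. By condition 1, the stable children $X_C$ are outside $D$. Hence $w$, $q$ and $f_S$ depend on $x$ only through $x_N$.

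Fix $P\in\mathcal P$. Obtain $P'\in\mathcal P$ by replacing the equations of $X_M^0$ with constants. The equations of $(Y,X_N)$ are unchanged and involve no vertex of $D$. So $(Y,X_N)$ has the same law under $P$ and $P'$.

Under $P'$, the only mechanisms involving $y$ are those of $Y$ and $X_C$, and their densities multiply to $w$. Therefore
$$
P'(dx,dy)=w(y,x)\,\nu_Y(dy)\,\mu(dx). \tag{2}
$$
Here $\mu$ is the law of $X$ when each $X_i$, $i\in C$, is drawn independently from $\nu_i$ and the other covariates follow their equations under $P'$. None of these equations involves $Y$.

By (1) and (2), $q(\cdot\mid X)$ is a conditional density of $Y$ given $X$ under $P'$. Being a function of $X_N$, it is also a conditional density of $Y$ given $X_N$ under $P'$, and hence under $P$. This is condition 2, with $A=N$.

A conditional mean minimizes quadratic loss. This needs no moment assumption, because every prediction has infinite conditional loss wherever the conditional second moment is infinite. So every measurable $f$ satisfies
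$$
R_P(f_S)=R_{P'}(f_S)\le R_{P'}(f)\le R(f), \tag{3}
$$
where the equality holds because $Y-f_S(X)$ is a function of $(Y,X_N)$. Taking the supremum over $P$ gives $R(f_S)\le R(f)$.

**If condition 1 fails, so do 2 and 3.** Let $X_k\in K$ be a child of $Y$. It is stable, since $X_k\notin X_M^0$. There is a directed path
$$
Y\to X_m\to\cdots\to Z\to X_k,\qquad m\in M,
$$
where possibly $Z=X_m$. Give every variable the state space $\{-1,0,1\}$. Define a model and a domain $P$ as follows:

- $Y$ is uniform and ignores its parents.
- $X_m=\mathbf 1\{Y=0\}$, and each later vertex of the path, up to $Z$, copies its predecessor.
- $X_k=\mathbf 1\{Y=Z\}$.
- Every other covariate equals $0$.

Under $P$ we have $Z=\mathbf 1\{Y=0\}\ne Y$, so $X_k=0$. At the observed $X$, the factor of $X_k$ in $w$ is proportional to $\mathbf 1\{y\neq Z\}$, and the other factors are positive and constant in $y$. Thus $q(\cdot\mid X)$ is uniform on the two values other than $Z$, and $f_S(X)=-Z/2$. It follows that
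$$
R_P(f_S)=\tfrac13\left(1+\tfrac14+1\right)=\tfrac34>\tfrac23=\mathbb E_P[Y^2].
$$
Every conditional mean $\mathbb E_P[Y\mid X_A]$ has risk at most $\mathbb E_P[Y^2]$, so condition 2 fails. Moreover, $Y$ is uniform in every domain and under every $do(x_M)$. Hence $f_\emptyset=0$ and $R(f_\emptyset)=2/3<R(f_S)$, so condition 3 fails. $\square$

### A.2 Proof for Thm. 3.2: Min-max Property

Fix $f$ and a domain with law $P$. Let $\lambda$ be the law of its mutable noise $U_M$, and let $U'$ collect the other noises. Solving the structural equations in topological order gives $(Y-f(X))^2=L(U_M,U')$ for a measurable $L\ge0$.

For a value $u$ of $U_M$, put $J^u_i:=g_i(\cdot,u_i)$ for $i\in M$. Substituting $u$ for $U_M$ gives exactly the equations of $P_{J^u}$, so $\mathbb E[L(u,U')]=R_{P_{J^u}}(f)$. Since $U_M$ and $U'$ are independent, Tonelli's theorem gives
$$
R_P(f)=\int R_{P_{J^u}}(f)\,\lambda(du)\le\sup_J R_{P_J}(f)\le R(f). \tag{4}
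$$
The last inequality holds because every $P_J$ belongs to $\mathcal P$. Taking the supremum over $P$ proves the identity.

If $R_P(f)=R(f)<\infty$, the integrand in (4) is at most $R(f)$ and has mean $R(f)$. It therefore equals $R(f)$ for $\lambda$-almost every $u$, which proves attainment. The remaining assertions are the case $f=f_{S_-}$. $\square$

### A.3 Remarks on Faithfulness and Degeneration

These remarks compare Thm. 3.1 with the formulation in [1]. The proofs above do not use them.

**Thm. 3.1 is unchanged if only models with a faithful domain are admitted.** Only the counter-example needs attention. We use Meek's theorem [15]: for a directed acyclic graph with finite state spaces of size at least two, Lebesgue-almost every choice of conditional probability tables gives a faithful law. The tables in A.1 are therefore limits of strictly positive tables with faithful laws.

Along such a sequence, $|f_S|\le1$. Also $f_S(x)$ converges at each $x$ of positive limiting probability, because the denominator in (1) has a positive limit there. Hence $R_P(f_S)\to3/4$. Every row of the table of $Y$ tends to the uniform law, so the law of $Y$ does too, uniformly over domains and interventions. Hence $f_\emptyset\to0$ uniformly, and both $\mathbb E_P[Y^2]$ and $R(f_\emptyset)$ tend to $2/3$.

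Conditions 2 and 3 thus fail in a strictly positive model with a faithful domain. In particular, no sound calculus can reduce $q$ to a conditional distribution when condition 1 fails. This is the form of the converse proved in [1].

**Degeneration must be read as a property of the graph.** For a single faithful model, the converse can fail. Take $Y\to X_1\to X_2$ and $Y\to X_2$, where $Y$ is a fair bit and $X_1$ is a mutable bit. Let $X_2$ equal $(Y,X_1)$ or a blank symbol, according to an independent fair coin.

In every domain, $q(\cdot\mid X)$ and the law of $Y$ given $X_2$ agree almost surely. Both are uniform after a blank, and both are the point mass at $Y$ otherwise. Yet $Y$ has the child $X_2\in K$. When $X_1$ is $Y$ flipped with probability $1/4$, each pair of variables is dependent both marginally and given the third, so that domain is faithful.
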